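\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Countercyclical risk aversion with addictive habit formation:\\
power utility in incomplete markets with continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the risk aversion of an investor with power or logarithmic utility and a linear addictive habit, in an incomplete market with continuous semimartingale prices. The interest rate and the habit coefficients are optional processes whose risk need not be hedgeable. Under the superhedging and finiteness conditions that make the problem well posed, we prove that the relative risk aversion of the value function keeps its complete market form $\gamma x/(x-qz)$, where $x$ is wealth and $z$ is the habit. The constant $q$ becomes a positive nonincreasing function of $x/z$, lying between the marginal price and the superhedging price of the habit. Hence risk aversion strictly falls with wealth and strictly rises with the habit. Away from the solvency boundary, the value function has a locally Lipschitz gradient and optimal consumption is given in feedback form. The result is sharp. Every positive nonincreasing $q$ bounded by the superhedging price is a limit of such models, and a single price jump can destroy the monotonicity. Even with continuous prices, consumption need not be concave in wealth.
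\end{abstract}

\section{Introduction}

Time separable preferences have difficulty in producing a large equity premium (Mehra and Prescott \cite{MP}), and linear addictive habit formation is a standard remedy. The investor maximizes $\E[\int_0^T\mu_tU(c_t-Z_t)\,dt]$, where the standard of living solves
\[
dZ_t=(\delta_tc_t-\alpha_tZ_t)\,dt,\qquad Z_0=z,
\]
and consumption may not fall below $Z$. The remedy works through one formula. Let $U$ have constant relative risk aversion $\gamma$, and let $u(x,z)$ be the value function at wealth $x$. Constantinides \cite{Con} found that
\begin{equation}\label{con}
-\frac{x\,u_{xx}(x,z)}{u_x(x,z)}=\frac{\gamma x}{x-pz}.
\end{equation}
Here $p$ is the price of the \emph{habit annuity}, the smallest consumption stream compatible with a unit initial habit. Thus risk aversion is \emph{countercyclical}: it rises when wealth falls relative to the habit. The same mechanism drives the external habit model of Campbell and Cochrane \cite{CC}, and Brunnermeier and Nagel \cite{BN} test it on household data.

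Formula \eqref{con} rests on replication. Once the annuity is bought, the surplus $x-pz$ is managed by an investor without habit. This is the market isomorphism of Schroder and Skiadas \cite{SS}. Feedback formulas in complete markets are due to Detemple and Zapatero \cite{DZ} and Englezos and Karatzas \cite{EK}. If the interest rate or the habit coefficients carry unhedgeable risk, the annuity has an interval of arbitrage-free prices and the argument breaks down.

For that case, Yu \cite{Yu} proved existence and uniqueness of the optimal plan by treating the annuity as a shadow random endowment. Transaction costs and income were added in \cite{Yu2}. These results do not describe the risk aversion of $u$. In the general theory of random endowments the value function can even fail to be once differentiable (see Hugonnier and Kramkov \cite{HK}), and second derivatives are delicate already without endowment (Kramkov and S\^{\i}rbu \cite{KS}). The closest qualitative results that we know are those of Muraviev \cite{Mur}. On a finite probability space, with deterministic habit coefficients, he proved that consumption increases with wealth if the interest rate is deterministic or the incompleteness is idiosyncratic. For power utility and a smaller class of markets he proved that it is concave.

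We ask whether the mechanism behind \eqref{con} survives when the annuity cannot be hedged. There is reason for doubt: Roy and Wagenvoort \cite{RW} showed that one period of portfolio choice can destroy decreasing absolute risk aversion. We prove that the answer is yes whenever prices are continuous and the problem is well posed. No Markov structure is needed, and the information flow may have jumps. At every date,
\[
-\frac{x\,u_{xx}}{u_x}=\frac{\gamma x}{x-q(x/z)\,z},\qquad
q\text{ is nonincreasing},\qquad 0<-\frac{u_z}{u_x}\le q\le\bar p,
\]
where $\bar p$ is the superhedging price of the annuity. We also obtain the feedback form of optimal consumption away from the solvency boundary. Examples show that the restrictions on $q$ cannot be improved and that continuity of prices cannot be dropped.

The key statement is that $u_x^{-1/\gamma}$ is concave. Carroll and Kimball \cite{CK} used this class of functions to prove concavity of consumption without habit, and Malamud and Trubowitz \cite{MT} extended their conclusion to a class of discrete time incomplete markets. In those models $u_x^{-1/\gamma}$ is consumption itself. With an internal habit it is not, since consuming changes the habit as well as wealth. In fact we show that concavity of consumption can fail.

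Our proof separates trading from consuming and uses a different description of the class for each. For trading, we express concavity of $u_x^{-1/\gamma}$ by inequalities that are linear in $u$. They are proved by exchanging gains among three portfolios until a continuous process hits zero, in the spirit of Hobson's coupling proof of convexity of option prices \cite{Hob}. For consuming, we pass to the conjugate in wealth. One act of consumption then transforms $q$ by a weighted harmonic mean, and this preserves its monotonicity.

Section \ref{s2} describes the market and the preferences. Section \ref{s3} introduces the auxiliary problems and their value functions. The main results are stated in Section \ref{s4} and proved in Section \ref{s5}.

\section{Market model}\label{s2}

\subsection{The financial market model}

The space $(\Omega,\F,(\F_t)_{0\le t\le T},\PP)$ satisfies the usual conditions, $\F_0$ is trivial and $\F=\F_T$. The bond is the num\'eraire, and the risky assets follow a $d$-dimensional semimartingale $S$. Except in Theorem \ref{main3}(iii), $S$ is \emph{continuous}. The consumption good has a strictly positive optional price $a_t$. An interest rate $r$ corresponds to $a_t=\exp(-\int_0^tr_v\,dv)$, and the model of \cite{Yu} has $a=1$.

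\subsection{Admissible portfolios and consumption habit formation}

The coefficients $\alpha,\delta\ge0$ are optional, with $\int_0^T(\alpha_t+\delta_t)\,dt<\infty$ a.s. A predictable $S$-integrable portfolio $H$ and an optional consumption rate $c$ produce the wealth
\[
X_t=x+\int_0^tH_s\,dS_s-\int_0^ta_sc_s\,ds.
\]
We call $c$ \emph{$(x,z)$-financeable} if $c\ge Z$ and $X\ge0$ for some $H$. Put
\[
w_t=e^{\int_0^t(\delta_v-\alpha_v)dv},\qquad \tilde w_t=e^{-\int_0^t\alpha_v\,dv}.
\]
If $c=Z$ and $z=1$, then $c=w$. So $w$ is the habit annuity.

\subsection{Absence of arbitrage}

We assume that the set $\M$ of equivalent local martingale measures for $S$ is not empty. We fix one of them and denote its density process by $Y$. Under every $\Q\in\M$, nonnegative wealth plus cumulative spending is a supermartingale. The converse is the optional decomposition theorem of Kramkov \cite{Kr}, which we use in the following form.

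\begin{proposition}\label{odt}
Let $C\ge0$ be a random variable with $\sup_{\Q\in\M}\E^\Q[C]<\infty$. Then $C_t=\esssup_{\Q\in\M}\E^\Q[C|\F_t]$ has a c\`adl\`ag version, and there is a portfolio $H$ with $C_t+\int_t^sH\,dS\ge C_s$ for all $t\le s$.
\end{proposition}

\subsection{The utility function}

Fix $\gamma>0$. Let $U(c)=(c^{1-\gamma}-1)/(1-\gamma)$, with $U=\log$ if $\gamma=1$ and $U(0)=U(0+)$. Then
\begin{equation}\label{scal}
U(\lambda c)=\lambda^{1-\gamma}U(c)+U(\lambda),\qquad\lambda>0.
\end{equation}
For a strictly positive optional discount factor $\mu$, define
\[
u(x,z)=\sup\Big\{\E\Big[\int_0^T\mu_tU(c_t-Z_t)\,dt\Big]:\ c\text{ is }(x,z)\text{-financeable}\Big\}.
\]
An expectation is $-\infty$ if its negative part is infinite.

\begin{assumption}\label{ass}
We have
\[
\bar p\triangleq\sup_{\Q\in\M}\E^\Q\Big[\int_0^Ta_tw_t\,dt\Big]<\infty,\qquad
\E\Big[\int_0^T\mu_t\big(1+U^-(\tilde w_t)\big)dt\Big]<\infty,
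\]
and $u(x,z)<\infty$ for $z>0$, $x>\bar pz$.
\end{assumption}

\begin{remark}
These are the counterparts of conditions (3.4), (3.5) and (4.6) of \cite{Yu}. The first two hold if $a,\mu,\alpha,\delta$ are bounded. The third follows from the second if $\gamma>1$.
\end{remark}

\section{The auxiliary problems and their value functions}\label{s3}

\subsection{Path-dependence reduction by auxiliary processes}

As in \cite{SS,Yu}, we take excess consumption as the control. Set
\[
k=\frac{c-Z}{\tilde w},\quad\zeta=\frac Zw,\quad A=a\tilde w,\quad L=aw,\quad
b_t=\delta_te^{-\int_0^t\delta_v\,dv},\quad m=\mu\tilde w^{1-\gamma}.
\]
Then $k\ge0$, $\mu U(c-Z)=mU(k)+\mu U(\tilde w)$, and
\begin{equation}\label{dyn}
d\zeta_s=b_sk_s\,ds,\qquad dX_s=H_s\,dS_s-(A_sk_s+L_s\zeta_s)\,ds.
\end{equation}
Moreover,
\begin{equation}\label{id}
A_s+L_s\int_0^sb_v\,dv=L_s,\qquad\int_0^Tb_v\,dv\le1,\qquad\E\Big[\int_0^Tm_v\,dv\Big]<\infty.
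\end{equation}
Let $\mathcal E_s=\int_s^TL_v\,dv$, and let $p_s$ be the c\`adl\`ag version of $\esssup_{\Q\in\M}\E^\Q[\mathcal E_s|\F_s]$.

A \emph{state} at time $s$ is an $\F_s$-measurable pair $\xi=(X,\zeta)$ with $\zeta>0$ and $X\ge p_s\zeta$. A \emph{plan} from $\xi$ is a pair $(H,k)$ on $(s,T]$ that keeps wealth nonnegative. Plans exist by Proposition \ref{odt}. By the supermartingale property, a plan leads to a state at each later time $s'<T$. Its \emph{payoff} is $\E[\int_s^TmU(k)\,dv|\F_s]$. We denote by $V_s(\xi)$ the essential supremum of the payoffs.

\subsection{Consumption at finitely many dates}

Fix $t<T$ and integers $n,\ell\ge1$. Put $t_j=t+j(T-t)/n$, $I_j=(t_{j-1},t_j]$ and
\[
A^j=\int_{I_j}A\,dv,\qquad b^j=\int_{I_j}b\,dv,\qquad
m^j=\min\Big\{\int_{I_j}m\,dv,\ \ell\,Y_{t_j}A^j\Big\}.
\]
In the \emph{discrete model} the investor still trades continuously and pays $L\zeta$ continuously, but chooses $k$ only at $t_1,\dots,t_n$. An $\F_{t_j}$-measurable choice $k^j\ge0$ costs $A^jk^j$, raises $\zeta$ by $b^jk^j$ and yields $m^jU(k^j)$. States, plans, payoffs and $V_s$ are defined as before at grid points $s$, after consumption at $s$. We call \eqref{dyn} the \emph{continuous model}.

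In both models, adding $\eps$ to $k$ or to $\zeta$ raises the spending on $(s,s']$ by at most $\eps\int_s^{s'}L\,dv$. This follows from \eqref{id}. Hence
\begin{equation}\label{slack}
\text{extra capital }\eps p_s\text{ finances the addition of }\eps\text{ to }k\text{, or to }\zeta.
\end{equation}

\subsection{Regular versions of the value functions}

\begin{definition}
A function $f$ belongs to $\mathcal C$ if, for some $p\ge0$ and $\theta\in\mathbb R$, it is finite and concave on $\{z>0,\ x>pz\}$, nondecreasing in $x$, nonincreasing in $z$, and
\begin{equation}\label{hom}
f(\lambda x,\lambda z)=\lambda^{1-\gamma}f(x,z)+\theta U(\lambda),\qquad\lambda>0.
\end{equation}
\end{definition}

\begin{lemma}\label{reg}
In either model, $V_s(\xi)<\infty$, and for every $\eps>0$ some plan has payoff at least $V_s(\xi)-\eps$. There is an $\F_s$-measurable random function $f_s$, a.s.\ in $\mathcal C$ with $p=p_s$, such that for every state
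\[
V_s(X,\zeta)=f_s(X,\zeta)\quad\text{on }\{X>p_s\zeta\}.
\]
For constants $r,N>0$, the variable $f_s(p_s+r,1)$ is integrable on $\{p_s\le N\}$.
\end{lemma}

\begin{proof}
Plans can be pasted along countable $\F_s$-measurable partitions. Hence the payoffs are directed upward, and $V_s(\xi)=V_s(\xi')$ on $\{\xi=\xi'\}$.

We first bound the positive parts. In the discrete model, $U^+(k)\le k$, $m^j\le\ell Y_{t_j}A^j$ and the budget constraint give
\begin{equation}\label{cap}
\E\Big[\sum_{t_j>s}m^jU^+(k^j)\Big|\F_s\Big]\le\E\Big[\sum_{t_j>s}m^jk^j\Big|\F_s\Big]\le\ell Y_sX.
\end{equation}
In the continuous model, take a plan from $(p_s+r,1)$ and extend it by $k=0$ before $s$. By Proposition \ref{odt} and \eqref{slack}, $1+k$ is financed at time $0$ from $(2\bar p+r,1)$. Since $U^+(k)\le U(1+k)$, Assumption \ref{ass} bounds the expectations of $\E[\int_s^TmU^+(k)\,dv|\F_s]$ uniformly over plans. These variables are directed upward, so their essential supremum is integrable. General states are reduced to this case by scaling and pasting. Thus payoffs are well defined and $V_s<\infty$. Pasting now gives $\eps$-optimal plans.

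Let $\theta_s$ be the conditional expectation of $\int_s^Tm\,dv$, or of $\sum_{t_j>s}m^j$. By \eqref{slack}, $V_s(p_s+r,1)\ge\theta_sU(r/(1+p_s))$, which completes the proof of integrability. The dynamics are linear. So $V_s$ is concave, nondecreasing in $X$ and nonincreasing in $\zeta$. By \eqref{scal} it satisfies \eqref{hom} with $\theta=\theta_s$ and $\F_s$-measurable $\lambda$.

Outside one null set, $r\mapsto V_s(p_s+r,1)$ is finite, concave and nondecreasing on the positive rationals. Extend it continuously to define $f_s(\cdot,1)$, and extend $f_s$ by \eqref{hom}. Approximating $X/\zeta-p_s$ from above and below by rational valued variables gives $V_s=f_s$ on $\{X>p_s\zeta\}$. The continuous function $f_s$ inherits concavity and monotonicity, since it suffices to check them at countably many states.
\end{proof}

In particular $V_s(X,\zeta)\le f_s(X+\eps,\zeta)$ for every state and every $\eps>0$.

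\section{Risk aversion and main results}\label{s4}

In the original variables, the value function at time $t$ is
\[
u_t(x,z)=f_t(x,z/w_t)+\E\Big[\int_t^T\mu_sU(\tilde w_s)\,ds\Big|\F_t\Big],
\]
with $f_t$ taken from the continuous model. Thus $u_0=u$. Its domain is
\[
\mathcal H_t=\{(x,z):z>0,\ x>\bar p_tz\},
\]
where $\bar p_t=p_t/w_t$ is the superhedging price of the annuity at time $t$. Define the \emph{marginal price of the habit} and the \emph{relative risk aversion} by
\[
P_t=-\frac{\partial_zu_t}{\partial_xu_t},\qquad R_t=-\frac{x\,\partial_{xx}u_t}{\partial_xu_t}.
\]
Here and below, a derivative in $x$ is a right derivative wherever the two-sided one does not exist.

\begin{theorem}\label{main1}
Let $S$ be continuous, let $\M\ne\varnothing$, and let Assumption \ref{ass} hold. For each $t<T$, the following assertions hold a.s.\ on all of $\mathcal H_t$.
\begin{itemize}
\item[(i)] The function $u_t$ is differentiable with a locally Lipschitz gradient, $\partial_xu_t>0$, and $(\partial_xu_t)^{-1/\gamma}$ is concave.
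\item[(ii)] The price $P_t$ is a nonincreasing function of $x/z$. There is a nonincreasing function $q_t$ such that
\begin{equation}\label{formula}
R_t(x,z)=\frac{\gamma x}{x-q_t(x/z)\,z},\qquad0<P_t\le q_t\le\bar p_t.
\end{equation}
\item[(iii)] $R_t$ is strictly decreasing in $x$, strictly increasing in $z$, and tends to $\gamma$ as $x/z\to\infty$. Moreover,
\[
\gamma<\frac{\gamma x}{x-P_tz}\le R_t(x,z)\le\frac{\gamma x}{x-\bar p_tz}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
If the annuity is replicable, then $u$ depends on $x-\bar pz$ only, $P_0=q_0=\bar p$, and \eqref{formula} is \eqref{con}. In general, a loss of wealth reduces the surplus and also weakly raises the price $q_t$ at which the habit is charged against it. So formula \eqref{con}, fitted at the current state, can only understate the rise in risk aversion after a loss.
\end{remark}

Define the \emph{excess consumption function}
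\[
\widetilde C_t(x,z)=\Big(\frac{\mu_t}{a_t\,\partial_xu_t(x,z)-\delta_t\,\partial_zu_t(x,z)}\Big)^{1/\gamma}.
\]

\begin{theorem}\label{main2}
Under the assumptions of Theorem \ref{main1}, the following hold.
\begin{itemize}
\item[(i)] For each $t<T$, a.s.\ on all of $\mathcal H_t$,
\[
\frac{x\,\partial_x\widetilde C_t}{\widetilde C_t}=\frac{R_t}{\gamma}\cdot\frac{a_t+\delta_tq_t}{a_t+\delta_tP_t}>1.
\]
Hence $\widetilde C_t$ is strictly increasing in $x$ and strictly decreasing in $z$, and $R_t$ is a strictly decreasing function of the surplus consumption ratio $\widetilde C_t/(z+\widetilde C_t)$.
\item[(ii)] Let $c^*$ be optimal for some $(x,z)\in\mathcal H_0$, with wealth $X^*$ and habit $Z^*$. For almost every $t$,
\[
c_t^*=Z_t^*+\widetilde C_t(X_t^*,Z_t^*)\qquad\text{a.s.\ on }\{X_t^*>\bar p_tZ_t^*\}.
\]
\end{itemize}
\end{theorem}

Existence of $c^*$ is the subject of \cite{Yu}. It is not used in Theorem \ref{main1}. The last theorem shows that these results are sharp.

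\begin{theorem}\label{main3}
Fix $\gamma>0$. In each assertion one can take $d=1$, $a=\mu=\delta=1$ and $\alpha$ bounded. The horizon is part of the model.
\begin{itemize}
\item[(i)] Let $\bar p>0$, and let $q:(\bar p,\infty)\to(0,\bar p]$ be nonincreasing. There are models satisfying the assumptions of Theorem \ref{main1} whose superhedging prices converge to $\bar p$ and whose functions $q_0$ converge to $q$ at every continuity point of $q$.
\item[(ii)] There is a model satisfying these assumptions in which, for all small $t$, the function $\widetilde C_t(\cdot,1)$ is deterministic and not concave.
\item[(iii)] There is a model satisfying these assumptions, except that $S$ has one jump, in which $\log\partial_xu(\cdot,1)$ is not convex. Thus even absolute risk aversion fails to be decreasing in wealth.
\end{itemize}
\end{theorem}

\begin{remark}
The comparisons in Theorems \ref{main1} and \ref{main2} keep $(t,\omega)$ fixed and vary $(x,z)$. The proofs use the scaling \eqref{scal}, so they do not cover other utility functions or labor income. We do not give a feedback formula for the portfolio.
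\end{remark}

\section{Proofs of main results}\label{s5}

\subsection{The proof of Theorem \ref{main1}}

For $f\in\mathcal C$, write
\[
\phi(x)=f(x,1),\qquad v(z)=\sup_{x>pz}\{f(x,z)-x\}.
\]
The concave function $f(1,\cdot)$ is bounded above near $0$, and $\phi(x)=x^{1-\gamma}f(1,1/x)+\theta U(x)$. Hence $\phi'(\infty)=0$. Therefore $\phi^*(y)=\sup_{x>p}\{\phi(x)-xy\}$ is finite for $y>0$. The function $v$ is concave and nonincreasing, and by \eqref{hom}
\begin{equation}\label{vphi}
v(z)=z^{1-\gamma}\phi^*(z^\gamma)+\theta U(z).
\end{equation}

\begin{lemma}\label{equiv}
For $f\in\mathcal C$ the following are equivalent.
\begin{itemize}
\item[(a)] Let $x_1,x_2>p$ and $h>0$. Let $\lambda_i,\sigma_i>0$ satisfy $\lambda_1+\lambda_2=\lambda_1\sigma_1+\lambda_2\sigma_2=1$, and put $x_0=\lambda_1x_1+\lambda_2x_2$. For every such choice,
\begin{equation}\label{ex}
\phi(x_0+h)+\sum_{i=1}^2\lambda_i\sigma_i^\gamma\phi(x_i)\le\phi(x_0)+\sum_{i=1}^2\lambda_i\sigma_i^\gamma\phi(x_i+\sigma_ih).
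\end{equation}
\item[(b)] Either $\phi$ is constant, or $\phi\in C^1$, $\phi'>0$ and $\kappa=(\phi')^{-1/\gamma}$ is concave.
\item[(c)] $v\in C^1$, the function $\mathsf P=-v'$ is locally Lipschitz, and $\mathsf q=\mathsf P+z\mathsf P'/\gamma$ is nondecreasing outside a null set.
\end{itemize}
We denote by $\mathcal K$ the set of all $f\in\mathcal C$ with these properties.
\end{lemma}

\begin{proof}
Property (a) is equivalent to the family of inequalities
\begin{equation}\label{dex}
\phi'(x_0)\le\sum_i\lambda_i\sigma_i^{1+\gamma}\phi'(x_i).
\end{equation}
For one direction, differentiate \eqref{ex} at $h=0+$. For the other, apply \eqref{dex} at the points $x_i+\sigma_ih'$ and integrate over $h'\in[0,h]$.

If $\kappa$ is concave, Jensen's inequality with weights $\lambda_i\sigma_i$ gives
\[
\sum_i\lambda_i\sigma_i\Big(\frac{\kappa(x_i)}{\sigma_i}\Big)^{-\gamma}\ge\Big(\sum_i\lambda_i\kappa(x_i)\Big)^{-\gamma}\ge\kappa(x_0)^{-\gamma},
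\]
which is \eqref{dex}. Conversely, assume \eqref{dex}. If $\phi'(x_2)=0$ for some $x_2$, letting $\sigma_1\to0$ shows that $\phi$ is constant. Otherwise choose $\sigma_i=\kappa(x_i)/\sum_j\lambda_j\kappa(x_j)$. Then \eqref{dex} says that $\kappa$ is concave. In particular $\kappa$ is continuous, so $\phi\in C^1$. Thus (a) and (b) are equivalent.

The subdifferential of $\phi^*$ is, up to sign, the inverse of the superdifferential of the closure of $\phi$; see \cite[Theorem 23.5]{Rock}. Hence (b) holds if and only if $\phi^*\in C^1$ and the nondecreasing function
\[
\chi(\lambda)=-(\phi^*)'(\lambda^{-\gamma}),\qquad\lambda>0,
\]
is convex. Indeed, a constant $\phi$ corresponds to $\chi\equiv p$. In the other case $\chi$ is the inverse of $\kappa$, extended by the value $p$ on $(0,\kappa(p+)]$.

By \eqref{vphi}, $\phi^*\in C^1$ if and only if $v\in C^1$. In that case, differentiating \eqref{vphi} shows that $F(z)=z\chi(1/z)$ satisfies
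\[
\gamma F(z)=z\mathsf P(z)+(1-\gamma)v(z)+\theta.
\]
So $F$ is locally Lipschitz if and only if $\mathsf P$ is, and then $F'=\mathsf q$ a.e. Since $\chi$ is convex if and only if $F$ is convex, (b) and (c) are equivalent.
\end{proof}

The next lemma is the step at which the internal habit enters.

\begin{lemma}\label{cons}
Let $f\in\mathcal K$, and let $m,A>0$ and $b\ge0$ be constants. On the domain of $f$ define
\[
\hat f(x,z)=\sup_{k\ge0}\{mU(k)+f(x-Ak,z+bk)\},
\]
where $k$ keeps the argument of $f$ in its domain. Then $\hat f\in\mathcal K$.
\end{lemma}

\begin{proof}
Directly from the definition, $\hat f\in\mathcal C$ with the same $p$ and with $\theta+m$ in place of $\theta$. We verify (c), starting from
\[
\hat v(\hat z)=\sup_{k\ge0}\{mU(k)-Ak+v(\hat z+bk)\}.
\]
If $b=0$, then $\hat v-v$ is constant and we are done. Let $b>0$, and put
\[
\Pi=A+b\mathsf P,\qquad\Theta=A+b\mathsf q,\qquad g=(m/\Pi)^{1/\gamma},\qquad\vartheta(z)=bg(z)/z.
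\]
The function $\mathsf P$ is nonnegative and nondecreasing. So, outside a null set, $\Pi$ and $\Theta$ are nondecreasing and $0<\Pi\le\Theta$. The functions $g$ and $\vartheta$ are nonincreasing.

The map $z\mapsto\hat z=z-bg(z)$ is locally Lipschitz, has derivative at least $1$, and is negative near $0$. It is therefore a locally bi-Lipschitz bijection from an interval $(z_0,\infty)$ onto $(0,\infty)$. On that interval $0<\vartheta<1$ and $\hat z=(1-\vartheta)z$.

The choice $k=g(z)$ satisfies the first order condition for $\hat v(\hat z)$, so it is optimal. Thus the concave function $\hat v$ is touched from below at $\hat z$ by the $C^1$ function $mU(k)-Ak+v(\cdot+bk)$. It follows that $\hat v$ is differentiable, with $\hat{\mathsf P}(\hat z)=\mathsf P(z)$. In particular $\hat{\mathsf P}$ is locally Lipschitz.

Since $z\Pi'/\gamma=\Theta-\Pi$, we have, almost everywhere,
\[
\frac{d\hat z}{dz}=1-\vartheta+\vartheta\,\frac\Theta\Pi,\qquad
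A+b\hat{\mathsf q}(\hat z)=\Pi+\frac{(1-\vartheta)(\Theta-\Pi)}{d\hat z/dz}.
\]
These combine to the harmonic mean identity
\begin{equation}\label{harm}
\frac1{A+b\hat{\mathsf q}(\hat z)}=\frac{1-\vartheta(z)}{\Theta(z)}+\frac{\vartheta(z)}{\Pi(z)}.
\end{equation}
As $z$ grows, neither $1/\Theta$ nor $1/\Pi$ increases, and weight moves from the larger number $1/\Pi$ to the smaller number $1/\Theta$. So the right side of \eqref{harm} is nonincreasing, and $\hat{\mathsf q}$ is nondecreasing outside a null set.
\end{proof}

\begin{lemma}\label{trade}
In the discrete model, $f_{t_j}\in\mathcal K$ a.s.\ for $j=0,\dots,n$.
\end{lemma}

\begin{proof}
We have $f_T=0\in\mathcal K$. Suppose that $f_{t_j}\in\mathcal K$, and write $s=t_{j-1}$. Let $\hat f\in\mathcal K$ be given by Lemma \ref{cons}, applied to $f_{t_j}$ with $(m^j,A^j,b^j)$. Put $\hat\phi=\hat f(\cdot,1)$. By \eqref{cap}, $\hat\phi(x)\le\ell Y_{t_j}x$, so the conditional expectations below have finite positive parts.

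Start at time $s$ from a state $(x,1)$, and let $X_{t_j}$ denote wealth just before consumption at $t_j$. Lemma \ref{reg} gives the two halves of Bellman's principle.
\begin{itemize}
\item[(B1)] The payoff of any plan is at most $\E[\hat\phi(X_{t_j}+\eps)|\F_s]$, for every $\eps>0$.
\item[(B2)] If a portfolio keeps wealth nonnegative up to $t_j$ and $X_{t_j}>p_{t_j}$, then $V_s(x,1)\ge\E[\hat\phi(X_{t_j})|\F_s]$.
\end{itemize}
For (B2), choose a nearly optimal rational $k^j$ measurably, followed by a nearly optimal plan.

Fix constants $h,\lambda_i,\sigma_i$ as in \eqref{ex}, and let $x_i=p_s+r_i$ with constants $r_i>\eps>0$. Take $\eps$-optimal plans from the wealths $x_0+h-\eps$, $x_1-\eps$ and $x_2-\eps$, each with $\zeta=1$. Add $\eps$ in cash, and call the resulting wealth processes on $[s,t_j]$, before consumption, $X^0,X^1,X^2$. They start at $x_0+h,x_1,x_2$, are nonnegative, and end strictly above $p_{t_j}$.

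All three pay the same stream $L$. Hence
\[
W=X^0-\lambda_1X^1-\lambda_2X^2
\]
is $h$ plus a stochastic integral with respect to $S$. Stop it at its first zero $\tau$. Since $S$ is continuous, $W^\tau\ge0$. Define
\[
\widetilde X^0=X^0-W^\tau,\qquad\widetilde X^i=X^i+\sigma_iW^\tau\quad(i=1,2).
\]
These are wealth processes starting at $x_0$ and $x_i+\sigma_ih$. The process $\widetilde X^0$ equals $\lambda_1X^1+\lambda_2X^2$ before $\tau$ and $X^0$ afterwards. So all three new processes satisfy the conditions of (B2). At time $t_j$,
\[
\hat\phi(X^0)+\sum_i\lambda_i\sigma_i^\gamma\hat\phi(X^i)\le\hat\phi(\widetilde X^0)+\sum_i\lambda_i\sigma_i^\gamma\hat\phi(\widetilde X^i).
\]
Indeed, the two sides agree if $W^\tau_{t_j}=0$. Otherwise this is \eqref{ex} for $\hat\phi$, with $(X^1,X^2,W)$ in place of $(x_1,x_2,h)$.

Take conditional expectations, apply (B1) on the left and (B2) on the right, and let $\eps\to0$. We obtain \eqref{ex} for $f_s(\cdot,1)$, a.s.\ for the chosen constants. Countably many choices suffice by continuity. Thus $f_s\in\mathcal K$.
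\end{proof}

We now pass to the limit. Write $f_t^{n,\ell}$ for the discrete model and $f_t$ for the continuous one. Fix $N>0$ and $B\in\F_t$ with $p_t\le N$ on $B$. For $r>0$ set
\[
\Phi^{n,\ell}(r)=\E[1_Bf_t^{n,\ell}(p_t+r,1)],\qquad\Phi(r)=\E[1_Bf_t(p_t+r,1)].
\]
These functions are finite and concave, hence continuous.

\begin{lemma}\label{conv}
For every $r>0$,
\[
\limsup_{\ell\to\infty}\limsup_{n\to\infty}\Phi^{n,\ell}(r)\le\Phi(r)\le\liminf_{\ell\to\infty}\liminf_{n\to\infty}\Phi^{n,\ell}(r).
\]
\end{lemma}

\begin{proof}
Let $m^{(\ell)}=m\wedge\ell YA$, so that $m^{(\ell)}\uparrow m$. The averages of an integrable function over the intervals $I_j$ converge to it a.e.\ and in $L^1$. This remains true if each average is moved to the next interval and the value on $I_1$ is set to zero. Since $Y$ is c\`adl\`ag, the step processes with values $m^j/|I_j|$, moved or not, converge to $m^{(\ell)}$ in $L^1(ds\otimes\PP)$.

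\emph{The lower bound.} Take a continuous plan $k$ from $(p_t+r,1)$, and let $k'=\eps+k\wedge K$. Define
\[
k^j=\min\Big\{\frac1{A^j}\int_{I_j}Ak'\,ds,\ \frac1{b^j}\Big(\int_{I_j}bk'\,ds+\frac\eps n\Big)\Big\}\in[\eps,K+\eps],
\]
where the second entry is $\infty$ if $b^j=0$. The payment $A^jk^j$ is no larger and no earlier than the corresponding payments for $k'$. The discrete habit exceeds that of $k'$ by at most $\eps$. Using \eqref{slack} twice, $(k^j)$ is financed from $(p_t+r+2\eps p_t,1)$.

By Lebesgue's differentiation theorem, the step process equal to $k^j$ on $I_j$ converges to $k'$ a.e. Therefore
\[
\liminf_n\Phi^{n,\ell}(r+2\eps N)\ge\E\Big[1_B\int_t^Tm^{(\ell)}U(\eps+k\wedge K)\,ds\Big].
\]
Let $\ell\to\infty$, then $K\to\infty$, and maximize over $k$. This gives $\liminf_\ell\liminf_n\Phi^{n,\ell}(r+2\eps N)\ge\Phi(r)$. Replace $r$ by $r-2\eps N$ and let $\eps\to0$.

\emph{The upper bound.} Fix $\ell$, and pass to a subsequence that attains $\limsup_n\Phi^{n,\ell}(r)$. Take $1/n$-optimal discrete plans from $(p_t+r,1)$, and replace each $k^j$ by $\eps+k^j\wedge K$. The new plans are financed from $(p_t+r+\eps p_t,1)$. Since $U(k)\le U(k\wedge K)+K^{-\gamma}k$, inequality \eqref{cap} shows that the expected payoff on $B$ falls by at most $K^{-\gamma}\ell(N+r)$.

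Let $\bar k^n$ equal the new $k^j$ on $I_{j+1}$, and $\eps$ on $I_1$. Let $\bar A^n,\bar b^n$ be the moved averages of $A,b$. The processes $\bar k^n$ are predictable with values in $[\eps,K+\eps]$. Along a further subsequence they converge weakly$^*$ in $L^\infty(ds\otimes\PP)$ to a predictable $k$ with values in the same interval.

Since $\mathcal E$ is nonincreasing, the discrete budget constraint gives, for each $\Q\in\M$,
\[
\E^\Q\Big[\mathcal E_t+\int_t^T\bar k^n_s(\bar A^n_s+\bar b^n_s\mathcal E_s)\,ds\,\Big|\F_t\Big]\le p_t+r+\eps p_t.
\]
Pathwise, $\bar A^n+\bar b^n\mathcal E\to A+b\mathcal E$ in $L^1(ds)$, with norms at most $2\mathcal E_t$ by \eqref{id}. So the convergence also holds in $L^1(ds\otimes\Q)$. Testing against sets in $\F_t$, we obtain the same inequality for $(k,A,b)$. The variable under the expectation is then the total spending of $k$ in the continuous model. By Proposition \ref{odt}, $k$ is financed from $(p_t+r+\eps p_t,1)$.

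The function $U$ is bounded on $[\eps,K+\eps]$. So, with a vanishing error, we may drop the last date and replace the discrete weights by $m^{(\ell)}$. The concave functional $\E[1_B\int_t^Tm^{(\ell)}U(\cdot)\,ds]$ is upper semicontinuous along $(\bar k^n)$, by Mazur's lemma. Hence
\[
\limsup_n\Phi^{n,\ell}(r)\le\Phi(r+\eps N)+U^-(\eps)\,\E\Big[\int_t^T(m-m^{(\ell)})\,ds\Big]+K^{-\gamma}\ell(N+r).
\]
Let $K\to\infty$, then $\ell\to\infty$, and finally $\eps\to0$.
\end{proof}

\begin{lemma}\label{calc}
Let $f\in\mathcal K$ be nonconstant. Then $\phi'>0$, $\nabla f$ is locally Lipschitz and $f_x^{-1/\gamma}$ is concave. Put
\[
q(x)=x-\kappa(x)/\kappa'(x),\qquad G(x)=-f_z(x,1),\qquad P=G/\phi'.
\]
Then $q$ and $P$ are nonincreasing, $P\le q\le p$, and
\begin{equation}\label{G}
-\frac{x\phi''}{\phi'}=\frac{\gamma x}{x-q},\qquad G'=q\phi''.
\end{equation}
\end{lemma}

\begin{proof}
If $\phi$ were constant, \eqref{hom} would make $f$ an affine function of $U(z)$. Being concave and nonincreasing, $f$ would be constant. So $\kappa$ is positive, concave, nondecreasing and unbounded, and therefore $\kappa'>0$. The first assertions follow from
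\[
f(x,z)=z^{1-\gamma}\phi(x/z)+\theta U(z),\qquad f_x(x,z)^{-1/\gamma}=z\kappa(x/z).
\]

The tangent line to $\kappa$ at $x$ vanishes at $q(x)$ and is positive on $(p,\infty)$. Hence $q\le p$. For $x<x'$,
\[
\kappa'(x')(x-q(x'))\ge\kappa(x)=\kappa'(x)(x-q(x))\ge\kappa'(x')(x-q(x)),
\]
so $q(x')\le q(x)$. The identities \eqref{G} follow from $\kappa/\kappa'=-\gamma\phi'/\phi''$ and $G=x\phi'-(1-\gamma)\phi-\theta$.

At $z=1/\kappa(x)$ we have $f_x(zx,z)=1$, so $P(x)=\mathsf P(1/\kappa(x))$. Thus $P$ is nonincreasing. Finally, $P'=(q-P)\phi''/\phi'$ and $\phi''<0$, which gives $q\ge P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Inequality \eqref{ex} is linear in $\phi$ and invariant under translation of $x$. By Lemma \ref{trade} it holds for $\Phi^{n,\ell}$, and by Lemma \ref{conv} for $\Phi$. As $B$ and $N$ are arbitrary, it holds a.s.\ for $f_t(p_t+\cdot,1)$, for each choice of constants. By continuity, $f_t\in\mathcal K$ a.s.

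We next show that the habit is strictly costly. Let $k$ be a plan from $(x,1)$, where $x=p_t+r$ with rational $r>0$. By \eqref{id}, the same portfolio finances $k+\frac12$ from $(x,\frac12)$. Put $m'=m\wedge YA$ and $\theta'=\E[\int_t^Tm'\,ds|\F_t]>0$. The budget constraint gives $\E[\int_t^Tm'k\,ds|\F_t]\le Y_tx$. By concavity of $U$ and Jensen's inequality, the payoff rises by at least
\[
\tfrac12\,\E\Big[\int_t^Tm'(k+\tfrac12)^{-\gamma}ds\Big|\F_t\Big]\ge\tfrac12\,\theta'\big(Y_tx/\theta'+\tfrac12\big)^{-\gamma}.
\]
This bound is positive and does not depend on $k$. Hence $f_t(x,\frac12)>f_t(x,1)$.

In particular $f_t$ is nonconstant, and Lemma \ref{calc} applies. By concavity in $z$, $P(x)>0$ at all these $x$. Since $P$ is nonincreasing, $P>0$ everywhere. Assertions (i) and (ii) follow, with
\[
q_t(x/z)=q(w_tx/z)/w_t,\qquad P_t=P(w_tx/z)/w_t.
\]
Finally, $q_t(\lambda)/\lambda$ is strictly decreasing in $\lambda$ and tends to zero, which gives (iii).
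\end{proof}

\subsection{The proof of Theorem \ref{main2}}

\begin{proof}[Proof of assertion (i)]
By \eqref{G}, $\partial_x\partial_zu_t=-q_t\,\partial_{xx}u_t$. So the logarithmic derivative in $x$ of $a_t\partial_xu_t-\delta_t\partial_zu_t$ is
\[
\frac{(a_t+\delta_tq_t)\,\partial_{xx}u_t}{(a_t+\delta_tP_t)\,\partial_xu_t}.
\]
This gives the formula, and Theorem \ref{main1} gives the inequality. The remaining claims hold because $\widetilde C_t$ is locally Lipschitz and homogeneous of degree one.
\end{proof}

\begin{proof}[Proof of assertion (ii)]
Let $k^*$ and $\xi^*=(X^*,\zeta^*)$ describe the optimal plan in the auxiliary variables. Put $J_s=\E[\int_s^TmU(k^*)\,dv|\F_s]$. Optimality and pasting give $J_s=V_s(\xi_s^*)$. Let $D_s=\{X_s^*>p_s\zeta_s^*\}$. Define $(y_s,-\rho_s)=\nabla f_s(\xi_s^*)$ on $D_s$, and $y_s=\rho_s=0$ elsewhere. By Lemma \ref{calc}, $0\le\rho_s\le p_sy_s$. With $\Gamma=m(k^*)^{-\gamma}$, the assertion is that for almost every $t$
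\begin{equation}\label{foc}
\Gamma_t=A_ty_t+b_t\rho_t\qquad\text{a.s.\ on }D_t.
\end{equation}

\emph{Step 1.} For almost every $t$, a.s., $t$ is a Lebesgue point of $A$, of $b$ and of $m(k^*+\nu)^{-\gamma}$ for every rational $\nu>0$. Fix such a $t$, and let $\eta,h>0$. Start from
\[
\xi_t^*+\nu h\,(A_t+\eta,\,-b_t-\eta)
\]
on the part of $D_t$ where the second coordinate is positive. These sets increase to $D_t$ as $h\downarrow0$.

Let $\tau$ be the first time at which $\int_t^\cdot A\,dv=h(A_t+\eta)$ or $\int_t^\cdot b\,dv=h(b_t+\eta)$, capped at $t+h$. Keep the optimal portfolio, use $k^*+\nu$ up to $\tau$, and use $k^*$ afterwards. The habit stays below $\zeta^*$ and wealth stays above $X^*$. The payoff exceeds $J_t$ by at least
\[
\nu\,\E\Big[\int_t^\tau m(k^*+\nu)^{-\gamma}dv\Big|\F_t\Big].
\]
Almost surely, $\tau=t+h$ for small $h$. Divide by $\nu h$ and apply Fatou's lemma as $h\downarrow0$:
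\[
(A_t+\eta)y_t+(b_t+\eta)\rho_t\ge m_t(k_t^*+\nu)^{-\gamma}\qquad\text{on }D_t.
\]
Letting $\eta,\nu\downarrow0$ proves ``$\le$'' in \eqref{foc}.

\emph{Step 2.} Fix a rational $s<T$, an optional process $\psi$ with values in $[0,1]$, and $\nu\in(0,1)$. Keep the optimal portfolio and use $(1-\nu\psi)k^*$ on $[0,s]$. The expected loss of utility on $[0,s]$ is at most
\[
\nu(1-\nu)^{-\gamma}\,\E\Big[\int_0^s\psi m(k^*)^{1-\gamma}dv\Big].
\]
This is finite because $m$ and $mU(k^*)$ are integrable. At time $s$, wealth is higher by at least $\nu\int_0^s\psi Ak^*\,dv$, and the habit is lower by $\nu\int_0^s\psi bk^*\,dv$. The resulting gain in $V_s$ is nonnegative. Since the plan can be continued nearly optimally, the expected gain cannot exceed the loss. Divide by $\nu$ and apply Fatou's lemma:
\[
\E\Big[\int_0^s\psi_vk_v^*(A_vy_s+b_v\rho_s)\,dv\Big]\le\E\Big[\int_0^s\psi_vm_v(k_v^*)^{1-\gamma}dv\Big].
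\]
Now $\psi$ is arbitrary, and $\Gamma=\infty$ where $k^*=0$. So, for almost every $t$ and all rational $s\in(t,T)$,
\begin{equation}\label{fwd}
\Gamma_t\ge\E[A_ty_s+b_t\rho_s|\F_t].
\end{equation}

\emph{Step 3.} Fix such a $t$, put $e=(A_t,-b_t)$, and work on $D_t\cap\{\eps b_t<\zeta_t^*\}$. Take an $\eps^2$-optimal plan from $\xi_t^*+\eps e$. Let $\xi_s'$ be its state and $J_s'$ its remaining payoff at time $s$. Let $s\downarrow t$ along a rational sequence. By right continuity, $D_s$ eventually occurs. On $D_s$, concavity of $f_s$ gives
\[
(y_s,-\rho_s)\cdot(\xi_s'-\xi_s^*)\ge V_s(\xi_s')-J_s\ge J_s'-J_s.
\]
Backward martingale convergence, after localizing on sets in $\F_t$, gives $J_s'-J_s\to J_t'-J_t$. Also $\xi_s'-\xi_s^*\to\eps e$. Since $A_t>0$ and $0\le\rho_s\le p_sy_s$, the left side equals $(\eps+o(1))(A_ty_s+b_t\rho_s)$. Therefore
\[
\liminf_{s\downarrow t}(A_ty_s+b_t\rho_s)\ge\frac{f_t(\xi_t^*+\eps e)-f_t(\xi_t^*)}{\eps}-\eps.
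\]
As $\eps\downarrow0$, the right side tends to $A_ty_t+b_t\rho_t$. Fatou's lemma in \eqref{fwd} now proves ``$\ge$'' in \eqref{foc}.
\end{proof}

\subsection{The proof of Theorem \ref{main3}}

All examples have $d=1$, $a=\mu=\delta=1$ and $T=\eps+T'$. Nothing is observed up to time $\eps/2$, all randomness is revealed by time $\eps$, and $S$ moves only during $[\eps/2,\eps]$. We take $\alpha=1$ on $[0,\eps]$. Afterwards $\alpha$ is constant in time and takes finitely many values. If $T'$ is large, the cost of the annuity at time $\eps$,
\[
p=\int_0^{T'}e^{(1-\alpha)s}ds,
\]
can be given any finitely many prescribed positive values. In each example some $\Q\in\M$ satisfies $d\PP/d\Q\le K$, with $K$ independent of $\eps$. Hence Assumption \ref{ass} holds, by Jensen's inequality.

After time $\eps$ the problem is deterministic and depends only on the surplus $x-pz$. By \eqref{scal}, its value is $\beta(p)U(x-pz)+\beta_0(p)$, with $\beta(p)>0$. Define
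\[
\bar u(x,z)=\sup_H\E\big[\beta(p)U(x+(H\cdot S)_\eps-pz)+\beta_0(p)\big].
\]
The supremum is over portfolios with nonnegative wealth, and $U=-\infty$ on $(-\infty,0)$. In our examples $\bar u$ does not depend on $\eps$. For $t\le\eps/2$,
\[
\bar u\big(x-\eps(1+z+\eps),\,z+\eps\big)\le u_t(x,z)\le\bar u(x,z)+(\eps-t)\,U\Big(\frac{Kx}{\eps-t}\Big).
\]
For the first inequality, consume $c=Z+1$ until $\eps$. For the second, note that $Z_\eps\ge z$, and bound the utility on $[t,\eps]$ by Jensen's inequality. Hence $u_t\to\bar u$ on the interior of its domain as $\eps\to0$, uniformly in $t\le\eps/2$.

We use the following fact repeatedly. If concave functions converge pointwise on an open set, their supergradients converge wherever the limit is differentiable \cite[Theorem 24.5]{Rock}.

\begin{proof}[Proof of assertion (i)]
Fix $x_*>\bar p$, and let
\[
\kappa(x)=\exp\int_{x_*}^x\frac{dv}{v-q(v)},\qquad x>\bar p.
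\]
For $x<x'$, monotonicity of $q$ gives $\kappa(x')/\kappa(x)\le(x'-q(x'))/(x-q(x))$. So the a.e.\ derivative $\kappa/(x-q)$ is nonincreasing, and $\kappa$ is concave. It suffices to approximate $\kappa$ pointwise by positive multiples of the functions $(\partial_xu(\cdot,1))^{-1/\gamma}$. Indeed, these are concave by Theorem \ref{main1}, so their derivatives then converge at the continuity points of $q$.

By a diagonal argument, we may replace $\kappa$ by the minimum of finitely many of its tangent lines. Each of these vanishes at a point of $(0,\bar p]$. The inverse function, extended by the value $\bar p$, then has the form
\[
\chi(\lambda)=\bar p+\sum_ic_i(\lambda-\kappa_i)^+,\qquad c_i>0,\quad\kappa_i\ge0,\quad\sum_ic_i\kappa_i<\bar p.
\]
Choose probability weights $\nu_i>c_i\kappa_i/\bar p$. Put $p_i=\bar p-c_i\kappa_i/\nu_i\in(0,\bar p]$, and let $\pi_i$ be probability weights proportional to $\nu_i(c_i/\nu_i)^\gamma/\beta(p_i)$.

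Under $\Q$, let $S$ be a Brownian motion on $[\eps/2,\eps]$. Split the range of $S_\eps$ into cells of probabilities $\nu_i$, and let $d\PP/d\Q=\pi_i/\nu_i$ on cell $i$. At time $\eps$ an independent event of probability $\eta$ is revealed. Set $p=\bar p$ if it occurs, and $p=p_i$ on cell $i$ otherwise. The superhedging price of the annuity at time $0$ is $\bar p+\eps$.

The wealths that can be financed at time $\eps$ are the nonnegative functionals $X$ of $S$ with $\E^\Q[X]\le x$. By Jensen's inequality, we may take $X$ equal to a constant $X_i$ on cell $i$. So $\bar u$ is the value of a finite dimensional problem. As $\eta\to0$ it converges on $\{z>0,\ x>\bar pz\}$, up to an additive constant, to
\[
u^\infty(x,z)=\max\Big\{\sum_i\pi_i\beta(p_i)U(X_i-p_iz):\ \sum_i\nu_iX_i\le x,\ X_i\ge\bar pz\Big\}.
\]
Indeed, the rare event imposes $X_i\ge\bar pz$. Its contribution is bounded above by $O(\eta)$, and it tends to zero whenever all $X_i>\bar pz$.

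At $z=1$, the Lagrange conditions give $X_i=\max\{\bar p,\ p_i+c_i\lambda/\nu_i\}$, where $\lambda$ is a fixed multiple of $(\partial_xu^\infty)^{-1/\gamma}$. The budget equation becomes $x=\sum_i\nu_iX_i=\chi(\lambda)$. Thus $(\partial_xu^\infty(\cdot,1))^{-1/\gamma}$ is a multiple of $\kappa$. Letting $\eps\to0$ and then $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of assertion (ii)]
Apply the construction with $q=\bar p$ on $(\bar p,x_1)$ and $q=\bar p/2$ on $[x_1,\infty)$. The function $\kappa$ is already piecewise linear, and Lemma \ref{calc} applies to $u^\infty$. On $(\bar p,x_1)$, $\phi'$ is a multiple of $(x-\bar p)^{-\gamma}$. By \eqref{G}, $G=\bar p\phi'-K_1$ there, where
\[
K_1=(\bar p-P(x_1))\,\phi'(x_1)>0,
\]
because $P(x_1)\le\bar p/2$. So on this interval, for some $K_2>0$,
\[
(\phi'+G)^{-1/\gamma}=(x-\bar p)\big(K_2-K_1(x-\bar p)^\gamma\big)^{-1/\gamma}.
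\]
Its derivative $K_2(K_2-K_1(x-\bar p)^\gamma)^{-1-1/\gamma}$ is strictly increasing. The functions $\widetilde C_t(\cdot,1)$ of the approximating models converge to this strictly convex function, uniformly in $t\le\eps/2$. Hence they are eventually not concave.
\end{proof}

\begin{proof}[Proof of assertion (iii)]
Let $\pi/(1-\pi)=3^\gamma$. Let $S$ be constant except for one jump at time $\eps$, and let
\[
(\Delta S_\eps,\,p)=(1,2),\quad(-1,2),\quad(-4,1)
\]
with probabilities $(1-\eta)\pi$, $(1-\eta)(1-\pi)$ and $\eta$. Let $\eta\to0$. As in the proof of (i), $\bar u(x,1)$ converges for $x>2$, up to an increasing affine transformation, to
\[
\phi(x)=\max_{H\le(x-1)/4}\{\pi U(x-2+H)+(1-\pi)U(x-2-H)\}.
\]
The unconstrained maximizer is $H=(x-2)/2$, so the constraint binds exactly for $x\ge3$. For $x<3$, we have $-\phi''/\phi'=\gamma/(x-2)$. For $x\ge3$,
\[
\phi(x)=\pi U\Big(\frac{5x-9}4\Big)+(1-\pi)U\Big(\frac{3x-7}4\Big).
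\]
Put $K_3=(1-\pi)2^\gamma$. Both one-sided derivatives of $\phi$ at $3$ equal $2K_3$, and
\[
-\phi''(3+)=\gamma K_3\Big(\frac{25}{16}\cdot\frac23+\frac9{16}\cdot2\Big)=\frac{13}6\,\gamma K_3.
\]
Thus $-\phi''/\phi'$ jumps upward at $x=3$, from $\gamma$ to $13\gamma/12$, and $\log\phi'$ is not convex. Convexity is preserved under pointwise limits. So $\log\partial_xu(\cdot,1)$ is not convex for suitable small $\eta$ and $\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} Brunnermeier, M. K. and Nagel, S. (2008). Do wealth fluctuations generate time-varying risk aversion? Micro-evidence on individuals' asset allocation. \emph{Amer. Econ. Rev.} \textbf{98} 713--736.

\bibitem{CC} Campbell, J. Y. and Cochrane, J. H. (1999). By force of habit: A consumption-based explanation of aggregate stock market behavior. \emph{J. Polit. Econ.} \textbf{107} 205--251.

\bibitem{CK} Carroll, C. D. and Kimball, M. S. (1996). On the concavity of the consumption function. \emph{Econometrica} \textbf{64} 981--992.

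\bibitem{Con} Constantinides, G. M. (1990). Habit formation: A resolution of the equity premium puzzle. \emph{J. Polit. Econ.} \textbf{98} 519--543.

\bibitem{DZ} Detemple, J. B. and Zapatero, F. (1992). Optimal consumption-portfolio policies with habit formation. \emph{Math. Finance} \textbf{2} 251--274.

\bibitem{EK} Englezos, N. and Karatzas, I. (2009). Utility maximization with habit formation: Dynamic programming and stochastic PDEs. \emph{SIAM J. Control Optim.} \textbf{48} 481--520.

\bibitem{Hob} Hobson, D. G. (1998). Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.} \textbf{8} 193--205.

\bibitem{HK} Hugonnier, J. and Kramkov, D. (2004). Optimal investment with random endowments in incomplete markets. \emph{Ann. Appl. Probab.} \textbf{14} 845--864.

\bibitem{Kr} Kramkov, D. O. (1996). Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. \emph{Probab. Theory Related Fields} \textbf{105} 459--479.

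\bibitem{KS} Kramkov, D. and S\^{\i}rbu, M. (2006). On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} \textbf{16} 1352--1384.

\bibitem{MT} Malamud, S. and Trubowitz, E. (2007). The structure of optimal consumption streams in general incomplete markets. \emph{Math. Financ. Econ.} \textbf{1} 129--161.

\bibitem{MP} Mehra, R. and Prescott, E. C. (1985). The equity premium: A puzzle. \emph{J. Monet. Econ.} \textbf{15} 145--161.

\bibitem{Mur} Muraviev, R. (2011). Additive habit formation: Consumption in incomplete markets with random endowments. \emph{Math. Financ. Econ.} \textbf{5} 67--99.

\bibitem{Rock} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton Univ. Press, Princeton, NJ.

\bibitem{RW} Roy, S. and Wagenvoort, R. (1996). Risk preference and indirect utility in portfolio-choice problems. \emph{J. Economics} \textbf{63} 139--150.

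\bibitem{SS} Schroder, M. and Skiadas, C. (2002). An isomorphism between asset pricing models with and without linear habit formation. \emph{Rev. Financ. Stud.} \textbf{15} 1189--1221.

\bibitem{Yu} Yu, X. (2015). Utility maximization with addictive consumption habit formation in incomplete semimartingale markets. \emph{Ann. Appl. Probab.} \textbf{25} 1383--1419.

\bibitem{Yu2} Yu, X. (2017). Optimal consumption under habit formation in markets with transaction costs and random endowments. \emph{Ann. Appl. Probab.} \textbf{27} 960--1002.

\end{thebibliography}
\end{document}
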